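\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{How many moments are needed to measure\\ a deviation from spherical symmetry?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bai and Dette measure the deviation of a $p$-dimensional distribution from spherical symmetry by a squared $L^2$-distance $\M^2$, and obtain root-$n$ inference in low dimensions without moment assumptions. We determine how far this can be extended. For independent observations with a density in a H\"older ball of known order $s$ and a bounded moment of known order $q\ge0$, we find, up to constants, the minimax rate for estimating $\M^2$ and for testing whether it exceeds a positive threshold. If the density is smooth in Cartesian coordinates, moments are needed in every dimension, even for uniform consistency, and we give their exact number. If it is smooth in polar coordinates, the root-$n$ rate is attainable without moments if and only if $p\le s(1+\sqrt{17})/2$. For $p\ge\max(2s,s+2)$ we also find the separation rate for testing exact sphericity, up to a logarithm in one boundary case. It can be polynomially faster than the rate at a positive threshold, even when both are slower than root-$n$. Pivotal root-$n$ confidence intervals exist strictly inside the root-$n$ region. Where the minimax rate is a slower power of $n$, they do not exist even pointwise.
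\end{abstract}

\section{Introduction}

A random vector $Y$ in $\R^p$ is spherically symmetric if its direction $V=Y/|Y|$ is uniform and independent of its length $U=|Y|$. Bai and Dette (2025) quantify the failure of this property by the squared $L^2$-distance $\M^2$ between the density of $(U,V)$ and the nearest spherical one. They estimate $\M^2$ by a kernel $U$-statistic, and derive confidence intervals and tests for the relevant hypotheses $\M^2\le\Delta$ and $\M^2\ge\Delta$. No moments are assumed, but the dimension is restricted. The basic result covers $p\le3$, and bias corrections based on expansions of order three and four are proposed for $p\le6$ and $p\le 8$.

For compactly supported densities of smoothness $s$, quadratic functionals can be estimated at the root-$n$ rate exactly when $p\le4s$ (Bickel and Ritov, 1988; Birg\'e and Massart, 1995; Laurent, 1996). On the line, compact support is unnecessary under $L^2$-Sobolev smoothness (Gin\'e and Nickl, 2008), which is itself a restriction on the tails. Bounded derivatives behave differently. The closest earlier work is that of Goldenshluger and Lepski (2022a,b), who find the minimax rate for the $L^2$-norm of a H\"older density on $\R^p$. For the squared norm they obtain the lower bound $n^{-2s/(s+p)}$, which excludes the root-$n$ rate for $p>3s$, and they leave its sharpness open (2022a, Section 3.6 of the preprint). Chhor and Carpentier (2021) study the effect of tails on testing a simple hypothesis. Banerjee and Ghosh (2024) obtain a minimax rate for testing sphericity with respect to a different, kernel-based measure.

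In this paper we determine the trade-off between dimension, smoothness and moments for $\M^2$. The smoothness assumption of Bai and Dette is worded for the density of $Y$, while their proofs expand the density of $(U,V)$. The two differ by the unbounded Jacobian $|y|^{p-1}$, and we treat both. Section \ref{sec2} introduces the two models and an estimator that uses finer cells where the data are sparser.

Section \ref{sec3} gives matching upper and lower bounds. Consider, for example, two bounded derivatives. In the polar model the root-$n$ rate needs no moments for $p\le5$, and it needs a moment of order $1/6$ for $p=6$. In the Cartesian model it needs a moment of order $20/9$ already for $p=3$, and of order $218/9$ for $p=8$. We also show that heavy tails separate relevant hypotheses from the hypothesis of exact sphericity. A deviation can be hidden behind many small bumps, which a relevant null hypothesis permits and an exact one does not. Section \ref{sec4} extends the pivotal inference of Bai and Dette, and shows that the lower bounds slower than root-$n$ persist for a single fixed density. All proofs are in the appendix.

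Several tools are borrowed. Projection $U$-statistics are due to Laurent (1996), and randomly rotated copies of the data are used by Banerjee and Ghosh (2024). Hiding light atoms among heavy ones, and using a pilot sample to control the heavy ones, are ideas from the testing of discrete distributions (Batu et al., 2013; Chan et al., 2014; Diakonikolas and Kane, 2016). Cai and Low (2005) showed, in the Gaussian sequence model, that quadratic estimators of a quadratic functional can be suboptimal. The superposition of priors in Section \ref{sec4} follows Ritov and Bickel (1990).

\section{Two smoothness models and an estimator}\label{sec2}

Let $p\ge2$, and write $y=uv$ with $u=|y|$ and $v\in\mathbb S^{p-1}$. Let $f$ be the density of $(U,V)$ with respect to $\dd u\,\omega(\dd v)$, where $\omega$ is surface measure. We regard $f$ as a function of $y$. For a function $G$, let $\bar G(y)$ be its average over the sphere of radius $u$. By Proposition 2.1 of Bai and Dette (2025), $\M^2=\iint(f-\bar f)^2\,\dd u\,\omega(\dd v)$.

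We distinguish the \emph{polar model} $d=1$ from the \emph{Cartesian model} $d=p$, and put
\[
w(y)=u^{d-1},\qquad \dd\mu=w\,\dd u\,\omega(\dd v),\qquad F=f/w,\qquad \|G\|^2=\int G^2w\,\dd\mu .
\]
Thus $F$ is the $\mu$-density of $Y$. It is $f$ if $d=1$, and the Lebesgue density if $d=p$. In both cases
\begin{equation}\label{M}
\M^2=\M^2(F)=\|F-\bar F\|^2=\|F\|^2-\|\bar F\|^2 ,
\end{equation}
the last identity holding when $\|F\|<\infty$. We use the notation $\M^2(G)$ also when $G$ is not a density.

For $s>0$, the H\"older norm of a function is the sum of the suprema of its derivatives up to order $\ell=\lceil s\rceil-1$ and the $(s-\ell)$-H\"older constants of those of order $\ell$. If $d=p$, let $|G|_s$ be this norm on $\R^p$. If $d=1$, let it be the norm of $(u,x)\mapsto G(ux/|x|)$ on $(0,\infty)\times\{|x|>1/4\}$. We observe independent $Y_1,\dots,Y_n$ with a density in
\[
\F=\Big\{F\ge0:\ \int F\,\dd\mu=1,\quad |F|_s\le L,\quad \int(1+u)^qF\,\dd\mu\le L\Big\}.
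\]
For $q=0$ there is no moment condition. The rates are governed by the exponents
\begin{align*}
\beta_1&=\frac{4s}{4s+p}, &
\beta_2&=\frac{2s+p}{s+p}-\frac{d-1}{q},\\
\beta_3&=\frac{3s+2p}{s+p}\cdot\frac{s(1+2q)}{sq+(q+d)(2s+p)}, &
\beta_4&=\frac{2s(1+2q)}{sq+(q+d)(s+p)} .
\end{align*}
Here $(d-1)/q$ means $0$ if $d=1$, and $\infty$ if $d=p$ and $q=0$. We always have $\beta_3<\beta_4$; see \eqref{order}. Set
\[
\beta=\min(\beta_1,\beta_2,\beta_3),\qquad \beta_0=\min(\beta_1,\beta_2,\beta_4).
\]

We now define the estimator, assuming $\beta_2>0$ and $n\ge4$. If $d=p$, a \emph{cell} is a dyadic cube of side $h\le1$. If $d=1$, we project the sphere centrally onto the $2p$ faces of $[-1/2,1/2]^p$. This gives $2p$ charts $(0,\infty)\times[0,1]^{p-1}$, and a cell is a dyadic cube of side $h\le1$ in a chart. For $R=1,2,4,\dots$, let the \emph{shell} $\X_R$ be the union of the unit cells on which $R\le1+\inf u<2R$. Whenever a cell $Q$ is under discussion, $h$ is its side and $R$ is the index of its shell.

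Given an accuracy $\eps$, put
\[
A=n^{-s/(s+p)},\qquad R_2=n^{1/q},\qquad \D=\bigcup_{R\le R_2}\X_R,\qquad \lambda(R)=\frac{R^{2d-2-q}}{(n\eps)^2},
\]
with $R_2=\infty$ if $q=0$. Let $h_0$ be the power of two with $h_0\le n^{-1/(s+p)}<2h_0$. The \emph{roots} are the cells of side $h_0$ in $\D$. Starting from the roots, we split a cell $Q$ into its $2^p$ children whenever
\begin{equation}\label{split}
\hat\pi_Q:=\hat P(Q)+\kappa_Q\ \le\ \tau_Q:=h^{2p}/\lambda(R).
\end{equation}
Here $\hat P$ is a pilot measure and $\kappa_Q$ is deterministic. Divide the indices into halves $I_1,I_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. For estimation we take
\begin{equation}\label{ruleE}
\eps=n^{-\min(\beta,2/3)},\qquad \hat P(Q)=\Big(\frac h{h_0}\Big)^p\frac{N_Q}{n},\qquad \kappa_Q=\Big(\frac h{h_0}\Big)^p\frac1n,
\end{equation}
where $N_Q$ counts the $Y_i$, $i\in I_1$, in the root containing $Q$. Since $\kappa_Q/\tau_Q\to\infty$ as $h\to0$, the splitting stops in each root. The resulting cells are the \emph{leaves}.

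Consider the functions that vanish outside $\D$ and are, on each leaf, polynomials of degree at most $\ell$ in the coordinates. Let $\Pi$ be the $\|\cdot\|$-orthogonal projection onto them, and let $(e_k)$ be an orthonormal basis whose members each live on one leaf. Define
\[
K(x,y)=w(x)w(y)\sum_ke_k(x)e_k(y),\qquad
T^{(2)}=\frac1{|I_2|(|I_2|-1)}\sum_{i\ne j\in I_2}K(Y_i,Y_j).
\]
Exchanging the halves gives $T^{(1)}$, and $\hat T_n(Y)=(|I_1|T^{(1)}+|I_2|T^{(2)})/n$ estimates $\|F\|^2$. Finally, let $Y_i'=|Y_i|V_i'$ with independent uniform directions $V_i'$. These points have density $\bar F$, so \eqref{M} suggests
\begin{equation}\label{est}
\hat\M_n^2=\hat T_n(Y)-\hat T_n(Y').
\end{equation}
This estimator depends on $s$ and $q$, but not on $L$.

\section{Minimax rates and their statistical consequences}\label{sec3}

Let $\mathcal E_n(a,b)$ be the infimum, over all tests, of the sum of the two maximal error probabilities for testing $\M^2\le a$ against $\M^2\ge b$ within $\F$. Tests and estimators may be randomized.

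\subsection{Estimation and relevant hypotheses}

\begin{theorem}\label{main}
Let $d\in\{1,p\}$, $s>0$, $q\ge0$, $\Delta>0$ and $\alpha\in(0,1)$. Let $L$ be sufficiently large in terms of $p,s,q,\Delta$. There are $c,C>0$ such that the following holds for all large $n$.
\begin{itemize}
\item[(i)] If $\beta_2>0$ and $r_n=n^{-\min(\beta,1/2)}$, then
\[
c\,r_n\le\inf_{T_n}\sup_{F\in\F}\E|T_n-\M^2|\le\sup_{F\in\F}\E|\hat\M_n^2-\M^2|\le C\,r_n .
\]
Moreover, $\mathcal E_n(\Delta-cr_n,\Delta+cr_n)\ge1-\alpha$, whereas $\mathcal E_n(\Delta,\Delta+Cr_n)\le\alpha$ and $\mathcal E_n(\Delta-Cr_n,\Delta)\le\alpha$.
\item[(ii)] If $\beta_2\le0$, that is, if $d=p$ and $q\le(p-1)(s+p)/(2s+p)$, then $\mathcal E_n(0,c)\ge1-\alpha$. In particular, no estimator is uniformly consistent.
\end{itemize}
\end{theorem}

Solving the inequality $\beta\ge1/2$ for $q$ answers the question in the title.

\begin{corollary}\label{cor}
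For large $L$, the minimax rate is $n^{-1/2}$ if and only if $p\le4s$ and
\[
q\ge\max\Big\{\frac{2(d-1)(s+p)}{3s+p},\ \frac{d(s+p)(2s+p)-2s(3s+2p)}{9s^2+4sp-p^2}\Big\}.
\]
For $d=1$ and $q=0$ this means $p\le s(1+\sqrt{17})/2$, and for larger $p$ the rate is
\begin{equation}\label{nomoment}
n^{-\frac{s(3s+2p)}{(s+p)(2s+p)}}.
\end{equation}
\end{corollary}

\begin{table}[ht]
\centering
\begin{tabular}{l|ccccccc}
\hline
$p$ & 2&3&4&5&6&7&8\\ \hline
polar & 0&0&0&0&1/6&19/43&8/9\\
Cartesian & 1&20/9&18/5&56/11&17/2&613/43&218/9\\ \hline
\end{tabular}
\caption{\it Smallest order $q$ of a bounded moment that permits the root-$n$ rate when $s=2$. For $p\ge9$ no order suffices.}
\end{table}

\begin{remark}
The exponent $\beta_1$ is the classical one. The exponent $\beta_2$ comes from one remote bump of mass about $1/n$, which the sample misses and the Jacobian magnifies. The exponent $\beta_3$ comes from a mixture of two scales. The deviation consists of fine oscillations of a low density in a remote shell. Scattered among them are bumps of height about $A$ and mass about $1/n$. These receive too few observations to be located reliably, yet they produce enough close pairs to hide those produced by the oscillations.
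\end{remark}

The estimator of Bai and Dette with deterministic bandwidths is a $U$-statistic of order two, as are its bias-corrected versions. Without moments, no choice of bounded kernel gives such a statistic the root-$n$ rate in mean square, uniformly over the polar model, beyond $p=2s$. For $s=3$ and $s=4$, these are the dimensions $6$ and $8$ in their Remark 3.1.

\begin{proposition}\label{quad}
Let $d=1$, $q=0$, and let $L$ be large. There is $c>0$ such that, for all large $n$ and every bounded, symmetric, nonrandom kernel $H$,
\[
\sup_{F\in\F}\Big\{\E\Big(\frac1{n(n-1)}\sum_{i\ne j}H(Y_i,Y_j)-\M^2\Big)^2\Big\}^{1/2}\ge c\,n^{-2s/(2s+p)} .
\]
In the same model, the root mean squared error of \eqref{est} is $O(r_n)$ uniformly over $\F$.
\end{proposition}

\begin{remark}
For $d=1$ and $q=0$, our treatment of $\|F\|^2$ carries over to the unweighted functional $\int F^2$ on a H\"older ball on $\R^p$. In the upper bound, take $w=1$ and group the unit cubes into sets $\X_R$ of volume $R$. In the lower bound, replace $\M^2$ by $\|\cdot\|^2$, and place the balls of Lemma \ref{prior} for $j=3$ in a cube of volume $R_3$. For $p>s(1+\sqrt{17})/2$ the minimax rate is again \eqref{nomoment}. In this range the lower bound of Goldenshluger and Lepski (2022a) for the squared norm is therefore not sharp.
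\end{remark}

\subsection{Exact sphericity}

Under exact sphericity, the probability of a cell can be learned from all observations at the same distance from the origin. We therefore replace \eqref{ruleE} by
\begin{equation}\label{ruleT}
\hat P(Q)=\mu(Q\cap\X_1)+\frac1n\sum_{i\in I_1}\PP(Y_i'\in Q\mid Y_i),\qquad
\kappa_Q=\frac{h^{p-1}}{nR^{d-1}}+\eps R^{q-d+1}h^p,
\end{equation}
with $\eps=n^{-\beta_0}$ if $\beta_1\ne\beta_4$ and $\eps=n^{-\beta_0}\log n$ otherwise. With the resulting kernel $K$, we reject for large values of
\[
S_n=\frac1{|I_2|(|I_2|-1)}\sum_{i\ne j\in I_2}\big\{K(Y_i,Y_j)-K(Y_i,Y_j')-K(Y_i',Y_j)+K(Y_i',Y_j')\big\}.
\]

\begin{theorem}\label{exact}
Assume $\beta_2>0$ and $p\ge2s$. If $d=1$, assume also $p\ge s+2$. For large $L$ and every $\alpha\in(0,1)$ there are $c,C>0$ such that, for all large $n$,
\[
\mathcal E_n(0,c\,n^{-\beta_0})\ge1-\alpha,\qquad \mathcal E_n(0,C\eps)\le\alpha .
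\]
Thus the separation rate is $n^{-\beta_0}$, up to a factor $\log n$ when $\beta_1=\beta_4$.
\end{theorem}

For large $q$ we have $\beta=\beta_0=\beta_1$, so exact and relevant hypotheses have the same rate whenever it is slower than root-$n$. This fails if $\beta_3<\min(\beta_1,\beta_2)$. For $s=2$ and $p=8$, the exact and relevant rates are $n^{-2/5}$ and $n^{-11/30}$ in the polar model without moments. In the Cartesian model with $q=12$ they are $n^{-25/56}$ and $n^{-5/12}$.

\section{Pivotal inference and its limits}\label{sec4}

Let $\hat\M_k^2$ be the estimator \eqref{est} computed from the first $k$ observations and tuned for sample size $k$, with $\hat\M_k^2=0$ for $k<4$. We use the self-normalizer of Bai and Dette (see also Shao, 2015),
\[
\hat V_n=\int_0^1\big|\hat\M^2_{\lfloor nt\rfloor}-\hat\M_n^2\big|\,t\,\dd t .
\]

\begin{theorem}\label{pivot}
Let $\beta>1/2$, $F\in\F$ and $\M^2>0$. Then $\sigma^2=\mathrm{Var}\{(f-\bar f)(Y)\}$ is positive and finite, and
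\[
\sqrt n(\hat\M_n^2-\M^2)\stackrel{d}{\longrightarrow}\mathcal N(0,4\sigma^2),\qquad
\frac{\hat\M_n^2-\M^2}{\hat V_n}\stackrel{d}{\longrightarrow}W=\frac{\mathbb B(1)}{\int_0^1|\mathbb B(t)-t\mathbb B(1)|\,\dd t},
\]
where $\mathbb B$ is a standard Brownian motion.
\end{theorem}

If $W_{1-\alpha/2}$ denotes the $(1-\alpha/2)$-quantile of $W$, the interval $\hat\M_n^2\pm W_{1-\alpha/2}\hat V_n$ therefore has asymptotic level $1-\alpha$ and length $O_\PP(n^{-1/2})$. For $s=2$ in the polar model, this covers $p\le5$ without moments and $p\le7$ with a moment of order $1/2$.

Such limit theorems concern a fixed density, so a minimax bound alone does not prevent their extension. The next result does.

\begin{theorem}\label{pointwise}
Let $0<\beta<1/2$ and let $L$ be large. For every sequence of estimators $T_n$ and every positive sequence $\delta_n\to0$, there is an infinitely differentiable $F\in\F$ with $\M^2(F)>0$ such that
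\[
\liminf_{n\to\infty}\PP_F\big(|T_n-\M^2|\le\delta_nn^{-\beta}\big)=0 .
\]
In particular, no sequence of intervals has length $O_\PP(n^{-1/2})$ and positive asymptotic coverage at every nonspherical $F\in\F$.
\end{theorem}

We do not settle the existence of pivotal limits at $\beta=1/2$, adaptation to unknown $s$ and $q$, or the rate for exact sphericity outside the range of Theorem \ref{exact}.

\appendix

\section{Preliminary technical results}

We assume $\beta_2>0$ unless stated otherwise. Constants in $\lesssim$ and $\asymp$ depend only on $p,s,q,L$, and $\delta$ denotes a positive constant that may change from line to line. Put
\[
\nu=s/p,\qquad \pi_Q=\int_QF\,\dd\mu,\qquad m_R=\int_{\X_R}F\,\dd\mu .
\]
We have $\mu(Q)\asymp h^p$, $\mu(\X_R)\lesssim R^d$ and $\sum_RR^qm_R\le L$, and $w\lesssim R^{d-1}$ on $\X_R$. Since $\bar F$ is an average of rotations of $F$, it belongs to $\F$ after $L$ is multiplied by a constant. All upper bounds below therefore apply to $\bar F$ as well.

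Define $R_3$ and $R_4$ by $R_j^{-1-2q}=n^{-\beta_j}$. Then $h_0^s\asymp A$, $h_0^{-p}\asymp nA=A^{-1/\nu}$, and
\begin{equation}\label{radii}
n^{-\beta_2}=\frac{R_2^{d-1}A}{n},\qquad R_3^{\,q+(q+d)(2+1/\nu)}=\frac{n^2}A,\qquad R_4^{\,q+(q+d)(1+1/\nu)}=n^2 .
\end{equation}
The second identity gives $(q+d)\log_nR_3>\frac{3s+2p}{s+p}\cdot\frac s{3s+p}>\frac s{s+p}$. Comparing it with the third, we obtain
\begin{equation}\label{order}
R_3^{-q-d}\le An^{-\delta},\qquad \beta_3<\beta_4,\qquad n^\delta R_3\le R_4\le R_2 .
\end{equation}
We repeatedly bound a function $c_nR^a$, with $a$ independent of $n$, by its values at the endpoints of an interval. If $q=0$, then $d=1$ and every function that we evaluate at $R_2=\infty$ is constant in $R$. Those evaluations are then to be omitted.

\begin{lemma}\label{local}
For $F\in\F$ and every cell $Q$,
\begin{equation}\label{sup}
\sup_QF\lesssim h^{-p}\pi_Q+h^s,\qquad \sup_{\X_R}F\lesssim R^{-qs/(s+p)},\qquad \|F\|^2\lesssim1,\qquad\|F1_{\D^c}\|^2\lesssim n^{-\beta_2}.
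\end{equation}
If $Q$ is a leaf and $x,y\in Q$, then $|K(x,y)|\lesssim h^{-p}\sqrt{w(x)w(y)}$, $|F-\Pi F|(x)\lesssim h^s$, and
\begin{equation}\label{cellbias}
\|(F-\Pi F)1_Q\|^2\lesssim R^{d-1}\min(h^{2s+p},\,h^s\pi_Q).
\end{equation}
\end{lemma}

\begin{proof}
On $Q$, the function $F$ is within $O(h^s)$ of a Taylor polynomial $P$. Equivalence of norms on polynomials gives $\sup_Q|P|\lesssim h^{-p}\int_Q|P|\,\dd\mu$, and the first bound follows. The second follows from the first with $\pi_Q\lesssim R^{-q}$ and $h\asymp R^{-q/(s+p)}$. Hence $\|F1_{\X_R}\|^2\lesssim R^{-q\beta_2}R^qm_R$, which gives the other two.

Every cell has a child on which $w\gtrsim\sup_Qw$; for $d=p$, take the child farthest from the origin. Therefore $\sup_QP^2\lesssim\|P1_Q\|^2/(h^p\sup_Qw)$ for all polynomials of degree at most $\ell$. This gives the bound on $K$ and shows that $\Pi$ is bounded on $L^\infty(Q)$. Taylor approximation now yields $|F-\Pi F|\lesssim h^s$ and the first term in \eqref{cellbias}. The second term is the smaller one only if $\pi_Q\le h^{s+p}$. In that case $F\lesssim h^s$ on $Q$, so $\|F1_Q\|^2\lesssim R^{d-1}h^s\pi_Q$.
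\end{proof}

The next two lemmas concern both partitions. For \eqref{ruleT}, the assumptions of Theorem \ref{exact} are in force.

\begin{lemma}\label{bias}
Let $\hat m_R=\hat P(\X_R)$ and $\Gamma=1+\sum_RR^q\hat m_R$. Then $\E\Gamma\lesssim1$, and $\|F-\Pi F\|^2\lesssim\eps\Gamma$ for every $F\in\F$, whether or not it generated the data.
\end{lemma}

\begin{proof}
The bound on $\E\Gamma$ follows from the moment condition. For both partitions,
\[
\eps\ge n^{-\min(2/3,\beta_0)},\qquad n^{-\max(\beta_1,\beta_4)}\log n\lesssim\eps\lesssim n^{-\delta}.
\]
Together with \eqref{radii}, this gives
\begin{equation}\label{lam}
\lambda(1)^{2\nu}\le n^{-\beta_1},\qquad \lambda(R_4)\le R_4^{-(q+d)(1/\nu-1)},\qquad \lambda(R_2)\le\frac1{nA^2}=A^{1/\nu-1}.
\end{equation}
The set $\D^c$ contributes $O(\eps)$ by \eqref{sup}. Every leaf satisfies $\kappa_Q>\tau_Q/2$ or $\hat P(Q)>\tau_Q/2$.

\medskip\noindent\textbf{Step 1: leaves with $\kappa_Q>\tau_Q/2$.}
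Let $j=3$ for \eqref{ruleE} and $j=4$ for \eqref{ruleT}, so that $R_j^{-1-2q}\le\eps$. Suppose that $\eta(R)=c_nR^a$ satisfies
\begin{equation}\label{eta}
\eta(1)^2\lesssim\eps n^{-\delta},\qquad \eta(R_j)\le R_j^{-q-d},\qquad \eta(R_2)\le A .
\end{equation}
By \eqref{cellbias}, the leaves with $h^s\lesssim\eta(R)$ contribute at most a constant times
\begin{equation}\label{twosums}
\sum_{R\le R_j}R^{2d-1}\eta(R)^2+\sum_{R_j<R\le R_2}R^{d-1-q}\eta(R)\cdot R^qm_R .
\end{equation}
The first sum is either geometric with both end values $O(\eps)$, or consists of $O(\log n)$ equal terms of size $O(\eps n^{-\delta})$. In the second, $R^{d-1-q}\eta(R)\le\eps$ at both endpoints. Hence \eqref{twosums} is $O(\eps)$.

For \eqref{ruleE}, the leaves in question have $h^s\lesssim\eta(R)=(A\lambda(R))^\nu$. The first and third conditions in \eqref{eta} follow from \eqref{lam}. The second follows from
\[
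A\lambda(R_3)\le An^{-2}R_3^{2d+3q}=R_3^{-(q+d)/\nu}.
\]

For \eqref{ruleT}, they have $h^s\lesssim\max(\eta_1(R),\eta_2(R))$, where
\[
\eta_1(R)=\Big(\frac{\lambda(R)}{nR^{d-1}}\Big)^{s/(p+1)},\qquad \eta_2(R)=\Big(\frac{R^{d-1}}{n^2\eps}\Big)^{\nu}.
\]
We have $\eta_2(1)^2=(\eps\lambda(1))^{2\nu}$, and the other two conditions for $\eta_2$ follow directly from \eqref{radii}. Since $1/n=\eps\lambda(1)^{1/2}\le\eps\lambda(1)^{1/p}$, we have $\eta_1(1)^2\le\eps^{2s/(p+1)}\lambda(1)^{2\nu}$. Next,
\[
\eta_1(R_4)^{(p+1)/s}\le R_4^{1-d/2-3p(q+d)/(2s)}\le R_4^{-(q+d)(p+1)/s}.
\]
The last inequality is equivalent to $s(2-d)\le(q+d)(p-2)$, which holds if $d=p$ or $p\ge s+2$. Finally, $\eta_1(R_2)^{(p+1)/s}\le(nA)^{-2}=A^{2p/s}\le A^{(p+1)/s}$. Thus both functions satisfy \eqref{eta}.

\medskip\noindent\textbf{Step 2: leaves with $\hat P(Q)>\tau_Q/2$.}
Within $\X_R$ these leaves satisfy
\begin{equation}\label{pack}
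\sum h^p\lesssim R^d,\qquad \sum h^{2p}\le2\lambda(R)\hat m_R .
\end{equation}

Suppose first that $p<2s$. Then $h^{2s-p}\le h_0^{2s-p}\asymp nA^3$, so the shell contributes at most a constant times $R^{d-1-q}nA^3\lambda(R)\cdot R^q\hat m_R$. At $R=1$ the first factor is at most $(n\eps)^{-2}\le\eps$, because $nA^3\le1$. At $R=R_2$ it is at most $n^{-\beta_2}$. The total is $O(\eps\Gamma)$.

Now let $p\ge2s$. For $R\le R_4$, H\"older's inequality gives $\sum h^{2s+p}\le(\sum h^p)^{1-2\nu}(\sum h^{2p})^{2\nu}$. By \eqref{pack}, the shell contributes $O(b(R)\Gamma)$, where
\[
b(R)=R^{2d-1}\big(\lambda(R)R^{-q-d}\big)^{2\nu}.
\]
By \eqref{lam}, $b(1)\le n^{-\beta_1}$ and $b(R_4)\le n^{-\beta_4}$. The sum of $b(R)$ over $R\le R_4$ is either geometric or $O(n^{-\max(\beta_1,\beta_4)}\log n)$. In both cases it is $O(\eps)$.

For $R>R_4$, put $H=\lambda(R)^{1/(p-s)}$. Leaves with $h\le H$ contribute $O(R^{d-1}H^sm_R)$. By \eqref{pack}, the others contribute at most a constant times
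\[
R^{d-1}H^{2s-p}\lambda(R)\hat m_R=R^{d-1}H^s\hat m_R .
\]
By \eqref{lam}, $R^{d-1-q}H^s\le\eps$ at $R_4$ and at $R_2$. The total is again $O(\eps\Gamma)$.
\end{proof}

\begin{lemma}\label{var}
Let the data have density $F\in\F$. Put $\pi_Q^*=\pi_Q$ for \eqref{ruleE}, and $\pi_Q^*=\int_Q\bar F\,\dd\mu$ for \eqref{ruleT}. Then
\[
n^{-2}\,\E\sum_{\text{leaves }Q}R^{2d-2}h^{-2p}(\pi_Q^*)^2\lesssim\eps^2+A/n .
\]
\end{lemma}

\begin{proof}
We first show that every fixed cell $Q$ inside a root satisfies
\begin{equation}\label{inverse}
\E(\pi_Q^*/\hat\pi_Q)^2\lesssim1 .
\end{equation}
If $Z$ is a sum of independent variables with values in $[0,a]$, Chernoff's bound $\PP(Z\le\E Z/2)\le e^{-\E Z/(8a)}$ implies $\E\{(\E Z+a)/(Z+a)\}^2\lesssim1$. For \eqref{ruleE}, apply \eqref{sup} to the root $Q_0\supset Q$ to get $\pi_Q/\hat\pi_Q\lesssim(n\pi_{Q_0}+1)/(N_Q+1)$, and take $Z=N_Q$. For \eqref{ruleT} and $R=1$, use $\pi_Q^*\lesssim\mu(Q)$. For $R\ge2$ we have $u\ge R/2$ on $Q$, so the summands $\PP(Y_i'\in Q\mid Y_i)$ are $O(h^{p-1}/R^{d-1})$. This proves \eqref{inverse}.

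By \eqref{sup}, the leaves that are roots contribute at most a constant times
\[
\frac An\sum_{R\le R_2}R^{2d-2-qs/(s+p)}\sum_{\text{roots in }\X_R}\pi_Q^*
\lesssim\frac An\max_{R\le R_2}R^{2d-2-q-qs/(s+p)}\le\frac An+n^{-2\beta_2}.
\]
For the remaining leaves, note that $n^{-2}R^{2d-2}h^{-2p}=\eps^2R^q/\tau_Q$. Let $\zeta(y)$ be the largest value of $\pi_Q^*/\tau_Q$ among the split cells containing $y$, and $0$ if there are none. Comparing a leaf with its parent shows that these leaves contribute at most
\[
4^p\eps^2\int(1+u)^q\,\E\zeta\ (F+\bar F)\,\dd\mu .
\]
If $\zeta(y)>z$, then the largest cell $Q\ni y$ inside a root with $\pi_Q^*>z\tau_Q$ was split. This cell is nonrandom, and its splitting implies $\pi_Q^*/\hat\pi_Q>z$. By \eqref{inverse}, $\PP(\zeta(y)>z)\lesssim z^{-2}$. Hence $\E\zeta(y)\lesssim1$, which completes the proof.
\end{proof}

For the lower bounds we need two kinds of bumps. We use the Euclidean distance if $d=p$, and the distance $(|u-u'|^2+|v-v'|^2)^{1/2}$ if $d=1$. Fix a smooth $\chi$ with values in $[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1,\infty)$. For a ball of small radius $h$ with center $y_0$, $|y_0|\ge2$, choose a unit vector $e\perp y_0$ and put
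\[
\varphi(y)=\chi\big(\mathrm{dist}(y,y_0)^2/h^2\big),\qquad
\psi(y)=\begin{cases}\varphi(y)\,e^\top y/h,&d=p,\\ \varphi(y)\,e^\top v/h,&d=1.\end{cases}
\]
Then $|\psi|\le\varphi\le1$ and $\int\varphi\,\dd\mu\asymp\int\psi^2\dd\mu\asymp h^p$. The function $\psi$ is odd under reflection in $e^\perp$, so $\bar\psi=0$. Derivatives of order $k$ are $O(h^{-k})$. Hence any sum of such functions on disjoint balls, with coefficients $O(h^s)$, has bounded norm $|\cdot|_s$. The annulus $\{2R\le u\le3R\}$ contains $\asymp R^dh^{-p}$ disjoint balls of radius $h$. We also fix a smooth $\chi_0$ with values in $[0,1]$ and compact support in $(1,4)$ that equals $1$ on $[2,3]$.

\begin{lemma}\label{prior}
Let $j\in\{1,2,3,4\}$, with $d=p$ if $j=2$. Fix $\gamma\in(0,1]$ and $u_0\ge2$. For large $n$ there are random smooth functions $\Psi_\theta\ge0$, $\theta\in[0,1]$, supported in a nonrandom compact annulus in $\{u>u_0\}$, with the following properties. The constant $C_0$ depends only on $p,s,q$, and all remainders are uniform in $\theta$.
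\begin{itemize}
\item[(a)] $|\Psi_\theta|_s+\int(1+u)^q\Psi_\theta\,\dd\mu\le C_0\gamma$.
\item[(b)] For $G\ge0$ with $1\le\int G\,\dd\mu<\infty$, let $\mathsf Q_\theta$ be the unconditional law of a sample of size $n$ from the density proportional to $G+\Psi_\theta$. Then $\mathrm{TV}(\mathsf Q_\theta,\mathsf Q_0)\le C_0\gamma+o(1)$, uniformly in $G$.
\item[(c)] There are numbers $z_n\in[0,C_0]$, $M_n\to0$ and $D_n\asymp n^{-\beta_j}$, with constants depending also on $\gamma$ and $u_0$, such that
\[
\int\Psi_\theta\,\dd\mu=z_n+O_\PP(n^{-1/2}),\qquad \M^2(\Psi_\theta)=M_n+\theta^2D_n+o_\PP(n^{-\beta_j}).
\]
If $j\ne3$, then $\M^2(\Psi_\theta)=\theta^2D_n$ exactly.
\end{itemize}
\end{lemma}

\begin{proof}
A Poisson process with $\mu$-intensity $2n(G+\Psi_\theta)$ has at least $n$ points with probability $1-O(1/n)$. On that event, $n$ of its points chosen at random form the required sample. The process is the union of independent processes with intensities $2nG$ and $2n\Psi_\theta$. For (b) it therefore suffices to compare the unconditional laws $\mathsf P_\theta$ of the second process. We use the standard identity
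\begin{equation}\label{poisson}
\int\frac{\dd P_a}{\dd P_g}\frac{\dd P_{a'}}{\dd P_g}\,\dd P_g=\exp\int\frac{(a-g)(a'-g)}g\,\dd\mu
\end{equation}
for Poisson laws with integrable intensities $a,a',g$ such that $a,a'\lesssim g$. All signs $\sigma$ below are independent and uniform on $\{-1,1\}$.

\medskip\noindent\textbf{The cases $j=1$ and $j=4$.}
Take $R=u_0$ if $j=1$, and $R=R_4$ if $j=4$. Define $h$ by $h^{4s+p}=n^{-2}R^{-3d-2q}$. Then $h^s\le R^{-q-d}$ for large $n$, with equality if $j=4$. With $\asymp R^dh^{-p}$ disjoint balls of radius $h$ in $\{2R\le u\le3R\}$, let
\[
\Psi_\theta=\gamma R^{-q-d}\chi_0(u/R)+\gamma\theta h^s\sum_k\sigma_k\psi_k .
\]
Property (a) holds, the mass is constant, and $D_n\asymp\gamma^2R^{2d-1}h^{2s}$ has the stated order. By \eqref{poisson},
\[
1+\chi^2(\mathsf P_\theta,\mathsf P_0)=\prod_k\cosh\Big(2n\gamma\theta^2h^{2s}R^{q+d}\int\psi_k^2\,\dd\mu\Big)\le\exp\big(C\gamma^2n^2R^{3d+2q}h^{4s+p}\big)=e^{C\gamma^2},
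\]
which gives (b).

\medskip\noindent\textbf{The case $j=2$.}
Take one ball of radius $h_0$ with center at distance $2R$ from the origin, where $R=R_2$, and let $\Psi_\theta=\gamma\theta A\varphi$. Its mass is $O(\gamma/n)$. This gives (b) and, since $R^q\le n$, also (a). Since $\sup\bar\varphi\to0$, we have $D_n\asymp\gamma^2R^{p-1}A/n$. Thus (c) holds with $z_n=0$.

\medskip\noindent\textbf{The case $j=3$.}
Let $R=R_3$, $h^s=R^{-q-d}$ and $\varrho=h^s/A$. By \eqref{radii} and \eqref{order},
\begin{equation}\label{balance}
\varrho\to0,\qquad h/h_0\to0,\qquad n^2R^dh^{3s+p}=A .
\end{equation}
Choose $B\asymp R^dh_0^{-p}$ disjoint balls of radius $h_0$ in $\{2R\le u\le3R\}$, with bumps $\varphi_b$. Inside each set $\{\varphi_b=1\}$ choose $J\asymp(h_0/h)^p$ disjoint balls of radius $h$, with bumps $\psi_{bk}$. For independent Bernoulli$(\varrho)$ variables $\xi_b$, let
\[
\Psi_\theta=\gamma\sum_{b=1}^B\Big\{\xi_bA\varphi_b+(1-\xi_b)h^s\Big(\varphi_b+\theta\sum_{k=1}^J\sigma_{bk}\psi_{bk}\Big)\Big\}.
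\]
This function is nonnegative, and $|\Psi_\theta|_s\lesssim\gamma$. Its mass $Z$ depends only on $(\xi_b)$. Since $B\varrho\asymp nR^{-q}$, we have
\[
z_n:=\E Z\asymp\gamma R^{-q},\qquad \mathrm{Var}\,Z\lesssim R^{-q}/n .
\]
By \eqref{order}, $R^q/n\to0$, so (a) holds with probability tending to one. At the end we redefine $\Psi_\theta=0$ on the exceptional event, which does not affect (b) or (c).

The law $\mathsf P_\theta$ is a product over the $B$ balls. On ball $b$ it equals $\varrho P_g+(1-\varrho)\Lambda_\theta$. Here $g=2n\gamma A\varphi_b$, and $\Lambda_\theta$ is the average over the signs of the Poisson laws with intensity $\varrho g+2n\gamma\theta h^s\sum_k\sigma_{bk}\psi_{bk}$. Bound the law for $\theta=0$ from below by $\varrho P_g$. The $\chi^2$-divergence on this ball is then at most
\[
\frac1\varrho\int\Big(\frac{\dd\Lambda_\theta}{\dd P_g}-\frac{\dd\Lambda_0}{\dd P_g}\Big)^2\dd P_g
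=\frac{e^{(1-\varrho)^2\int g\,\dd\mu}}{\varrho}\Big\{\prod_k\cosh\Big(\frac{2n\gamma\theta^2h^{2s}}A\int\psi_{bk}^2\,\dd\mu\Big)-1\Big\}.
\]
The equality uses \eqref{poisson}, $\int\psi_{bk}\,\dd\mu=0$, and $\varphi_b=1$ on the support of $\psi_{bk}$. We have $\int g\,\dd\mu\lesssim1$ and $Jn^2h^{4s+2p}/A^2\asymp\varrho^4/J\le1$. The sum of the $B$ divergences is therefore at most a constant times
\[
\gamma^2\frac{BJn^2h^{4s+2p}}{\varrho A^2}\asymp\gamma^2\frac{n^2R^dh^{3s+p}}A=\gamma^2 .
\]
This proves (b).

Each $\psi_{bk}$ is orthogonal to all radial functions, and $\Psi_0$ is constant on its support. Hence
\[
\M^2(\Psi_\theta)=\M^2(\Psi_0)+\theta^2\gamma^2h^{2s}\sum_{b,k}(1-\xi_b)\|\psi_{bk}\|^2 .
\]
The expectation is $M_n+\theta^2D_n$, where
\[
D_n\asymp\gamma^2R^{2d-1}h^{2s}=\gamma^2n^{-\beta_3},\qquad M_n\lesssim R^{d-1-q}A\le\max(A,n^{-\beta_2}).
\]
Changing one $\xi_b$ changes $\Psi_\theta$ by $O(1/n)$ in $L^1(\mu)$. Since $\Psi_\theta\lesssim A$, it changes $\M^2(\Psi_\theta)$ by $O(R^{d-1}A/n)$. The Efron--Stein inequality and \eqref{balance} give
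\[
\mathrm{Var}\,\M^2(\Psi_\theta)\lesssim B\varrho\,\frac{R^{2d-2}A^2}{n^2}\asymp\frac{R^{2d-2-q}A^2}{n}=nAh^p\,n^{-2\beta_3}\asymp\frac{n^{-2\beta_3}}J .
\]
Since $J\to\infty$, this proves (c).
\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Theorem \ref{main}}\label{proofmain}

\textbf{Upper bounds.}
Condition on the first half of the sample, and put $m=|I_2|$ and $r=w(F-\Pi F)$. We have $\E K(x,Y)=w(x)\Pi F(x)$ and $\E r(Y)=\|F-\Pi F\|^2$. Hoeffding's decomposition reads
\[
T^{(2)}-\|F\|^2=\frac2m\sum_{i\in I_2}\{f(Y_i)-\|F\|^2\}-\|F-\Pi F\|^2-\frac2m\sum_{i\in I_2}\{r(Y_i)-\E r(Y)\}+T^\circ,
\]
where $T^\circ$ is the degenerate part. By Lemma \ref{local}, its conditional second moment is at most a constant times $n^{-2}\sum_QR^{2d-2}h^{-2p}\pi_Q^2$, the sum being over the leaves. Lemmas \ref{bias} and \ref{var} give
\[
\E\|F-\Pi F\|^2\lesssim\eps,\qquad \E(T^\circ)^2\lesssim\eps^2+A/n .
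\]

We split each of the two linear terms into its parts on $\D$ and on $\D^c$. On $\D^c$ we have $r=f$, and $\E(f1_{\D^c})(Y)=\|F1_{\D^c}\|^2\lesssim n^{-\beta_2}$, which bounds these parts in $L^1$. On $\D$, Lemma \ref{local} gives
\begin{align*}
\E(r^21_\D)(Y)&\lesssim A^2\max_{R\le R_2}R^{2d-2-q}\le A^2+n^{1-2\beta_2},\\
\E(f^21_\D)(Y)&\lesssim\max_{R\le R_2}R^{2d-2-q-2qs/(s+p)}\le1+n^{1-2\beta_2}.
\end{align*}
Thus, in $L^1$, the term with $r$ is $O(An^{-1/2}+n^{-\beta_2})$, and the term with $f$ is $O(n^{-1/2}+n^{-\beta_2})$.

The same bounds hold for $T^{(1)}$ and for the sample $(Y_i')$. This proves the risk bound. Since $\bar f(Y_i')=\bar f(Y_i)$, it also shows that
\begin{equation}\label{expansion}
\hat\M_n^2-\M^2=\frac2n\sum_{i=1}^n\{(f-\bar f)(Y_i)-\M^2\}+\rho_n,\qquad \E|\rho_n|\lesssim\eps+\sqrt{A/n}.
\end{equation}
For the tests, compare $\hat\M_n^2$ with the midpoint of the two hypotheses and apply Markov's inequality.

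\medskip\noindent\textbf{Lower bounds in (i).}
Let $F_0$ be a smooth radial density with compact support in $\{1<u<2\}$. For $0\le a\le1/2$ put $F_a=F_0(1+av_1)$. Then $\M^2(F_a)=c_0a^2$, and by concentrating $F_0$ we can arrange that $c_0>4\Delta(1+C_0)^2$.

If $\beta\ge1/2$, compare the two densities $F_a$ with $a=\sqrt{\Delta/c_0}\pm\gamma n^{-1/2}$. Their $\chi^2$-divergence is $O(\gamma^2/n)$. Their values of $\M^2$ lie on opposite sides of $\Delta$, at distance of order $\gamma n^{-1/2}$. Taking $\gamma$ small gives the testing bound.

If $\beta<1/2$, apply Lemma \ref{prior} with $u_0=2$ and with $j\le3$ such that $\beta_j=\beta$. By (a), the density
\begin{equation}\label{mix}
F=\frac{F_a+\Psi_\theta}{1+\int\Psi_\theta\,\dd\mu}
\end{equation}
belongs to $\F$ when $L$ is large. The functional $\M^2$ is additive over functions living on disjoint sets of radii. Hence, by (c),
\[
\M^2(F)=\frac{c_0a^2+M_n+\theta^2D_n}{(1+z_n)^2}+o_\PP(n^{-\beta}).
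\]
For large $n$ we can choose $a\le1/2$ such that $c_0a^2+M_n+D_n/2=\Delta(1+z_n)^2$. With probability tending to one, $\M^2\le\Delta-cn^{-\beta}$ for $\theta=0$, and $\M^2\ge\Delta+cn^{-\beta}$ for $\theta=1$. By (b), the two maximal error probabilities of any test sum to at least $1-C_0\gamma-o(1)$. Take $\gamma<\alpha/C_0$.

In both cases the bound for estimation follows by comparing an estimator with $\Delta$ and applying Markov's inequality.

\medskip\noindent\textbf{Part (ii).}
Use \eqref{mix} with $a=0$ and the construction for $j=2$, but with $R=(n/A)^{1/(p-1)}$. Since $\beta_2\le0$, we still have $R^q\le n$, so (a) and (b) remain valid. Now $\M^2=0$ for $\theta=0$, and $\M^2\asymp\gamma^2$ for $\theta=1$. \qed

\subsection{Proof of Proposition \ref{quad}}

Let $T$ be the $U$-statistic and $r$ its maximal root mean squared error. Put $h=n^{-2/(2s+p)}$ and $R=\lceil h^{-s}\rceil$. In each annulus $\{k\le u\le k+1\}$, $2R\le k<3R$, place $\asymp h^{-p}$ disjoint balls of radius $h$. With a normalizing constant $c_1$, consider the following densities in $\F$:
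\[
G_0=c_1R^{-1}\chi_0(u/R),\qquad G_\sigma=G_0+c_1R^{-1}\sum_l\sigma_l\psi_l .
\]
We have $\M^2(G_0)=0$ and $\M^2(G_\sigma)=c_1^2R^{-2}\sum_l\|\psi_l\|^2\asymp h^s$. The average of $\E_{G_\sigma}T-\E_{G_0}T$ over the signs is $c_1^2R^{-2}\sum_l\langle H,\psi_l\otimes\psi_l\rangle$.

If $r\ge\M^2(G_\sigma)/4$, we are done. Otherwise $\sum_l\langle H,\psi_l\otimes\psi_l\rangle\ge\frac12\sum_l\|\psi_l\|^2$, and the same inequality holds for the sum over some single annulus $\{k\le u\le k+1\}$. Let $\Phi=\sum\psi_l\otimes\psi_l$, summed over that annulus. Then $\langle H,\Phi\rangle\gtrsim1$ and $\|\Phi\|^2\asymp h^p$.

Now sample from $F=c_1\chi_0(u-k+2)\in\F$, which equals $c_1$ on the annulus. Let $H^\circ$ be the degenerate part of $H$ under $F$. Since $\int\psi_l\,\dd\mu=0$, we have $\langle H^\circ,\Phi\rangle=\langle H,\Phi\rangle$. By the Cauchy--Schwarz inequality,
\[
r^2\ge\mathrm{Var}_FT\ge\frac{2\,\E H^\circ(Y_1,Y_2)^2}{n(n-1)}\gtrsim\frac{h^{-p}}{n^2}=h^{2s}.
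\]

For the last assertion, note that $\Gamma\le2$ and $\D^c$ is null when $q=0$. All terms in the upper bound of Section \ref{proofmain} are then bounded in $L^2$. \qed

\subsection{Proof of Theorem \ref{exact}}

For the lower bound, use \eqref{mix} with $a=0$ and with $j\in\{1,2,4\}$ such that $\beta_j=\beta_0$. If $d=1$, then $\beta_2>1>\beta_1$, so $j\ne2$. The density is spherical for $\theta=0$ and has $\M^2\ge cn^{-\beta_0}$ for $\theta=1$. Lemma \ref{prior}(b) gives the claim.

For the upper bound, put $G=F-\bar F$ and condition on the first half of the sample. The statistic $S_n$ is a $U$-statistic in the independent pairs $(Y_i,Y_i')$, with mean $\|\Pi G\|^2=\M^2-\|G-\Pi G\|^2$. Lemma \ref{bias}, applied to $F$ and to $\bar F$, gives $\E\|G-\Pi G\|^2\lesssim\eps$.

The first projection of the kernel of $S_n$ is $(w\Pi G)(Y)-(w\Pi G)(Y')$. By \eqref{sup}, its second moment is at most
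\[
2\|\Pi G\|^2\sup_\D w(F+\bar F)\lesssim\max(1,R_2^{d-1}A)\,\M^2\lesssim n\eps\M^2 .
\]
By Lemma \ref{local}, the second moment of the kernel itself is at most a constant times
\[
\sum_Qh^{-2p}\Big(\int_Qw(2\bar F+G)\,\dd\mu\Big)^2\lesssim\sum_QR^{2d-2}h^{-2p}(\pi_Q^*)^2+\sum_QR^{d-1}h^{-p}\|G1_Q\|^2,
\]
with sums over the leaves. The condition $p\ge2s$ is equivalent to $A/n\le n^{-2\beta_1}$. By Lemma \ref{var}, the first sum on the right therefore has expectation $O(n^2\eps^2)$.

Every leaf satisfies $R^{d-1}h^{-p}\lesssim n^2\eps$. For roots this follows from \eqref{radii}. For other leaves it follows from \eqref{split} for the parent, by the second term of $\kappa_Q$. The second sum is thus $O(n^2\eps\M^2)$. Altogether,
\[
\E|S_n-\M^2|\lesssim\eps+\sqrt{\eps\M^2}.
\]
Reject if $S_n>C\eps/2$. By Markov's inequality, both error probabilities are $O(C^{-1/2})$ for $C\ge1$. \qed

\subsection{Proof of Theorem \ref{pivot}}

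Put $g=f-\bar f$. Since $\beta_2>1/2$, the bound on $\E(f^21_\D)(Y)$ in Section \ref{proofmain} is uniform in $n$. The same is true for $\bar f$, so $\sigma^2<\infty$.

Suppose that $\sigma^2=0$. Then the continuous function $g$ equals $\M^2>0$ on $\{f>0\}$ and is nonpositive elsewhere. Since $\R^p\setminus\{0\}$ is connected, $g$ equals $\M^2$ everywhere, which contradicts $\bar g=0$.

By \eqref{expansion}, $\E|\rho_k|\lesssim k^{-1/2-\delta}$ for $k\ge4$, with $0<\delta\le1/6$. Hence $\sqrt n\rho_n$ and $\sqrt n\int_{4/n}^1|\rho_{\lfloor nt\rfloor}|\,t\,\dd t$ tend to zero in $L^1$. Let $\Sigma_k=\sum_{i\le k}\{g(Y_i)-\M^2\}$. For $k=\lfloor nt\rfloor\ge4$ we have $|nt/k-1|\le1/k$ and $\E|\Sigma_k|\le\sigma\sqrt k$. It follows that
\[
\sqrt n(\hat\M_n^2-\M^2)=\frac{2\Sigma_n}{\sqrt n}+o_\PP(1),\qquad
\sqrt n\hat V_n=\frac2{\sqrt n}\int_0^1|\Sigma_{\lfloor nt\rfloor}-t\Sigma_n|\,\dd t+o_\PP(1).
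\]
Donsker's theorem and the continuous mapping theorem give both limits. \qed

\subsection{Proof of Theorem \ref{pointwise}}

Fix $j\le3$ with $\beta_j=\beta$. We choose sample sizes $n_1<n_2<\dots$ inductively. Let $\Psi^{(k)}$ be the function of Lemma \ref{prior} for $n=n_k$ and $\gamma=2^{-k}$, with $u_0\ge k+1$ beyond all earlier supports, and with $\theta^2$ uniform on $[0,1]$. Take these functions independent, and let $F$ be the density proportional to $F_{1/2}+\sum_k\Psi^{(k)}$. The sum is locally finite, so $F$ is smooth. Moreover $\M^2(F)>0$, and $F\in\F$ for large $L$ by (a).

Fix $k$, write $n=n_k$, and condition on $G=F_{1/2}+\sum_{l\ne k}\Psi^{(l)}$. Whatever the other sample sizes are, $1\le\int G\,\dd\mu\le1+C_0$, and $\M^2(G)\lesssim1$ by \eqref{sup}. By (c), uniformly in $G$ and $\theta$,
\[
\M^2(F)=M(\theta)+o_\PP(n^{-\beta}),\qquad M(\theta)=\frac{\M^2(G)+M_n+\theta^2D_n}{(\int G\,\dd\mu+z_n)^2}.
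\]
So there is $x_n=o(n^{-\beta})$, not depending on $G$, with
\[
\PP\big(|T_n-\M^2(F)|\le\delta_nn^{-\beta}\big)\le\PP\big(|T_n-M(\theta)|\le x_n\big)+o(1).
\]
By (b), at a cost of $C_02^{-k}+o(1)$, we may replace the law of the sample given $\theta$ by $\mathsf Q_0$. Then $T_n$ is independent of $M(\theta)$, which is uniform on an interval of length $\asymp D_n$. The left side is therefore at most $C_02^{-k}+O(x_n/D_n)+o(1)$.

This bound does not depend on $n_{k+1},n_{k+2},\dots$, so we can choose $n_k$ to make it at most $(C_0+1)2^{-k}$. Then
\[
\E\sum_k\PP_F\big(|T_{n_k}-\M^2(F)|\le\delta_{n_k}n_k^{-\beta}\big)<\infty,
\]
and almost every $F$ has the required property. For the statement on intervals, let $T_n$ be the midpoint and take $\delta_n=n^{\beta-1/2}\log n$. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bai, L. and Dette, H. (2025). Measuring deviations from spherical symmetry. arXiv:2510.18598.
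\item Banerjee, B. and Ghosh, A. K. (2024). A nonparametric test of spherical symmetry applicable to high dimensional data. arXiv:2403.12491.
\item Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D. and White, P. (2013). Testing closeness of discrete distributions. \emph{J. ACM} 60.
\item Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 381--393.
\item Birg\'e, L. and Massart, P. (1995). Estimation of integral functionals of a density. \emph{Ann. Statist.} 23, 11--29.
\item Cai, T. T. and Low, M. G. (2005). Nonquadratic estimators of a quadratic functional. \emph{Ann. Statist.} 33, 2930--2956.
\item Chan, S.-O., Diakonikolas, I., Valiant, G. and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. \emph{Proc. SODA}.
\item Chhor, J. and Carpentier, A. (2021). Goodness-of-fit testing for H\"older-continuous densities: sharp local minimax rates. arXiv:2109.04346.
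\item Diakonikolas, I. and Kane, D. M. (2016). A new approach for testing properties of discrete distributions. \emph{Proc. FOCS}.
\item Gin\'e, E. and Nickl, R. (2008). A simple adaptive estimator of the integrated square of a density. \emph{Bernoulli} 14, 47--61.
\item Goldenshluger, A. and Lepski, O. (2022a). Minimax estimation of norms of a probability density: I. Lower bounds. \emph{Bernoulli} 28. arXiv:2008.10979.
\item Goldenshluger, A. and Lepski, O. (2022b). Minimax estimation of norms of a probability density: II. Rate-optimal estimation procedures. \emph{Bernoulli} 28. arXiv:2008.10987.
\item Laurent, B. (1996). Efficient estimation of integral functionals of a density. \emph{Ann. Statist.} 24, 659--681.
\item Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. \emph{Ann. Statist.} 18, 925--938.
\item Shao, X. (2015). Self-normalization for time series: a review of recent developments. \emph{J. Amer. Statist. Assoc.} 110, 1797--1817.
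\end{list}

\end{document}
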